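# Fitting a Point to Sets of Parallel Flats: Coresets Independent of Input Size and Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

We are given $n$ sets in $\mathbb{R}^d$, each consisting of at most $m$ parallel $j$-dimensional flats. Different sets may have unrelated directions. For a fixed integer $z\ge1$, each set charges a point $x$ the $z$th power of the distance from $x$ to its nearest flat. Special cases are real phase retrieval with the amplitude loss ($m=2$) and linear regression with $m$ candidate labels per example.

We prove that every such input has an $\varepsilon$-coreset of size
$$(m+j+1)^{O(\min\{m,\,j+1\})}\cdot d/\varepsilon^2 .$$
This bound depends neither on $n$ nor on the precision, spread or angles of the input. It is polynomial in $m$ for fixed $j$, and polynomial in $j$ for fixed $m$. Its exponent is optimal up to a constant factor whenever one of $m,j+1$ is at least four times the square of the other. If the input is rational and either parameter is fixed, a coreset of polynomial size can be constructed in randomized polynomial time. For fixed $m$, the exponent in this construction is $O(2^m)$.

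The restrictions to parallel flats and to one center cannot simply be removed. Pairs of non-parallel lines with one center, and pairs of parallel lines served by the nearer of two centers, may have no proper coreset. In particular, the line-sets coreset theorem of Lotan, Sanches Shayda and Feldman (NeurIPS 2022) is false as stated.

## 1 Introduction

In classical least-squares regression, each example $(a,b)$ defines a hyperplane $\{x:\langle a,x\rangle=b\}$, and one seeks a point that is close to all these hyperplanes. A small weighted subset of the examples approximates the cost of every point. The size of this subset depends only on the dimension and the accuracy [7, 14].

Suppose now that the label is ambiguous, and is only known to be one of $b_1,\dots,b_m$. The example becomes a set of $m$ parallel hyperplanes, and its loss is
$$\min_{i\in[m]}|\langle a,x\rangle-b_i|^2 .$$
The total cost is no longer convex. Already for $m=2$ it is NP-hard to decide whether its minimum is zero, since the conditions $x_i\in\{-1,1\}$ and $\sum_i c_ix_i=0$ encode Partition.

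**Parallel flat-sets.** More generally, let $\mathcal L$ consist of $n$ sets, where each set $L$ contains at most $m$ parallel affine subspaces (flats) of dimension $j$. Define
$$\operatorname{cost}(\mathcal L,x)=\sum_{L\in\mathcal L}\operatorname{dist}(L,x)^z, \tag{1}$$
where $\operatorname{dist}(L,x)$ is the distance from $x$ to the nearest flat of $L$.

Lotan, Sanches Shayda and Feldman [19] introduced coresets for sets of lines, and asked about sets of higher-dimensional subspaces. We show that coresets need not exist for unrestricted sets, even of lines. For parallel sets and one center they exist in every dimension, and their size is independent of $n$.

### 1.1 Motivation

**Missing data.** A record with $j$ missing continuous entries and $m$ possible completions of its discrete entries is a set of $m$ parallel $j$-flats. The missing-data inputs of [19] have this form.

**Computer vision.** Under an orthographic camera, the $m$ candidate pixels of a feature define $m$ parallel lines. Triangulation from $n$ images is problem (1) with $j=1$. To reconstruct $k$ points that appear in every image, one matches them to $k$ distinct lines of each image. Our results cover both tasks.

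**Phase retrieval and ambiguous labels.** For $b\ge0$, the real amplitude loss $(|\langle a,x\rangle|-b)^2$ is regression with the two labels $\pm b$. Larger lists of candidates arise in partial-label learning and in regression with locally shuffled responses.

**Registration.** Let $P,Q\subseteq\mathbb R^3$, and let $x$ be an affine map. The Chamfer cost $\sum_{p\in P}\min_{q\in Q}\|x(p)-q\|^2$ fits Definition 2.1 below with $m=|Q|$. Hence $|Q|^{O(1)}/\varepsilon^2$ weighted points of $P$ preserve it for all affine maps at once.

### 1.2 Generalizations and computation models

**Definition 1.1** (Coreset). *A subset $\mathcal C\subseteq\mathcal L$ with weights $v:\mathcal C\to[0,\infty)$ is an $\varepsilon$-coreset if, for every $x\in\mathbb R^d$,*
$$\Big|\sum_{L\in\mathcal C}v(L)\operatorname{dist}(L,x)^z-\operatorname{cost}(\mathcal L,x)\Big|\le\varepsilon\operatorname{cost}(\mathcal L,x).$$

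The same definition applies to other losses and queries. Throughout, $\varepsilon\in(0,1)$, the exponent $z\ge1$ is a fixed integer, and hidden constants depend only on $z$. Existence results hold for arbitrary real inputs. Running times refer to rational inputs and count bit operations.

### 1.3 Related work

The closest work is [19]. For any $m$ lines per set and $k$ centers, it states a coreset size of $(m^{1.5}d\log n/\varepsilon)^2(2k)^{O(mk)}$. Theorem 5.2 refutes this statement, and we use none of its results.

For $k$ centers, coresets of size polylogarithmic in $n$ are known for sets of points [17], single lines [20], and single axis-parallel flats [5]. None of these covers several flats per set in arbitrary directions.

For $m=1$, the problem is covered by coresets for regression [7] and by the sparsification of sums of norms [14]. Extensions to near-convex functions [21] and generalized linear models [15] impose conditions that a loss with several separated zeros does not satisfy.

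For the related problem of projective clustering, Har-Peled [13] showed that coresets may fail to exist. Positive results for general flats assume integer coordinates bounded by $\Delta$, and have size polylogarithmic in $\Delta$ with an exponent that grows with the dimension [8, 22, 23].

Our notion of isolation is an approximate form of non-redundancy in constraint satisfaction [4]. If only zero cost must be preserved, the classical polynomial method [3, 16] gives at most $\binom{d+m}{m}$ sets of hyperplanes. The difficulty is to tolerate nonzero errors when the gaps between candidates have unrelated magnitudes. For $m\ge2$ and $j\ge1$, we know of no earlier coreset whose size is independent of both $n$ and the precision.

### 1.4 Main contributions

Let $D=j+1$. For sets of at most $m$ parallel $j$-flats and one center, we prove the following.

(i) There is an $\varepsilon$-coreset of size $(m+D)^{O(\min\{m,D\})}d/\varepsilon^2$. For lines, the size is $O(dm^2\log^2(2m)/\varepsilon^2)$; see Theorem 4.1.

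(ii) For rational inputs, this size is attained in randomized time polynomial in the input length, $1/\varepsilon$ and $(m+1)^D$. For fixed $m$, size $(Dm+1)^{O(2^m)}d/\varepsilon^2$ is attained in randomized polynomial time; see Theorem 4.2.

(iii) Size $(m+D)^{\Omega(\min\{m,D\})}$ is necessary when $\max\{m,D\}\ge4\min\{m,D\}^2$; see Theorem 5.1.

Theorem 4.1 also covers arbitrary seminorms, M-estimators (with a factor polylogarithmic in $n$), and $k$ centers that are all matched in every set. Weights can be absorbed into the input, so the usual merge-and-reduce scheme [10] gives streaming and distributed versions of (i) with polylogarithmic overhead in size.

Theorem 5.2 shows that coresets may not exist for non-parallel lines, for the nearer of two centers, or for *complex* phase retrieval.

### 1.5 Novel technique: from approximate to exact incidences

Call a set *isolated* if some query is much farther from it than from all the other sets. It suffices to bound the number of isolated sets, which we do in three steps.

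**Anchors.** At most $D$ sets control how fast all the distances can change. Up to a harmless error, a query is determined by the flat that it chooses in each of these anchors. Thus a real query becomes a short Boolean vector.

**Short integer relations.** Among these Boolean vectors there is a small base that generates the others with coefficients in $\{-1,0,1\}$. The queries satisfy the same relations approximately. From the viewpoint of one input set, each relevant query is then a short integer combination of its $m$ candidates.

**Exact polynomials.** Cramer's rule turns the approximate relations among the candidates into exact ones. It is applied in dimension $m$, so the loss is polynomial in $D$. The polynomial method then applies in degree $m$, whatever the gaps between the candidates.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$. Ties are broken arbitrarily.

**Definition 2.1** ($m$-set). *An $m$-set $L$ consists of a seminorm $N_L$ on $\mathbb R^d$ and candidates $w_{L,1},\dots,w_{L,m}\in\mathbb R^d$, possibly with repetitions. We put*
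$$\operatorname{dist}(L,x)=\min_{a\in[m]}N_L(x-w_{L,a}).$$

All candidates of a set share one seminorm. This is how parallelism enters the proofs.

**Definition 2.2** (Input classes and rank). *We consider four classes of inputs. Each has a parameter $D$, called its rank.*

1. *General inputs have arbitrary seminorms. Here $D=d$.*
2. *Euclidean inputs have $N_L(y)=\|M_Ly\|_2$ for matrices $M_L$. Here $D=d$.*
3. *Flat-sets have $N_L(y)=\omega_L\operatorname{dist}(y,U_L)$, where $\omega_L>0$ and $U_L$ is a linear subspace of dimension at most $j$. Here $D=j+1$.*
4. *Matched flat-sets arise from flat-sets with $m\ge k$ candidates. A query is a $k$-tuple $(x_1,\dots,x_k)$, and*
$$\operatorname{dist}\big(L,(x_1,\dots,x_k)\big)^2=\min_{\pi:[k]\hookrightarrow[m]}\sum_{l=1}^kN_L(x_l-w_{L,\pi(l)})^2 .$$
*This is an $m^k$-set in $\mathbb R^{kd}$ with seminorm $\big(\sum_lN_L(y_l)^2\big)^{1/2}$. Here too $D=j+1$.*

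Classes 3 and 4 are special Euclidean inputs. When a general statement is applied to class 4, the parameters $m,d$ stand for $m^k,kd$. Every class is closed under deleting sets and under multiplying individual seminorms by positive numbers.

**Definition 2.3** (Isolation and selectors). *Let $K\ge2$. A point $x$ $K$-isolates $L\in\mathcal L$ if $\operatorname{dist}(L,x)>0$ and*
$$\operatorname{dist}(L',x)\le\operatorname{dist}(L,x)/K\qquad\text{for all }L'\in\mathcal L\setminus\{L\}.$$
*The set $L$ is $K$-isolated if such a point exists. A $(K,b)$-selector for a class maps each input of the class to at most $b$ of its sets, among which are all the $K$-isolated ones.*

**Lemma 2.4** (Anchors). *Every input of rank $D$ has a subset $\mathcal A$ of at most $D$ sets such that, with $\kappa=10D^2$,*
$$N_L(y)\le\kappa\max_{A\in\mathcal A}N_A(y)\qquad\text{for all }L\in\mathcal L\text{ and all }y. \tag{2}$$
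*For rational inputs of classes 2–4, such a subset can be found in polynomial time.*

A *labeling* is a map $\ell:\mathcal A\to[m]$. We encode it by a Boolean vector $u$ of length at most $Dm$, whose entry $(A,a)$ is $1$ exactly when $\ell(A)=a$. For each labeling, fix
$$y_\ell\in\arg\min_y\sum_{A\in\mathcal A}N_A(y-w_{A,\ell(A)})^2 .$$
The minimum exists because this function is coercive modulo the common kernel of the anchors. For Euclidean inputs we take the minimum-norm solution. Then $y_\ell=Yu$ for a single matrix $Y$, which is computed from the normal equations.

## 3 Sensitivity

**Definition 3.1** (Sensitivity). *The sensitivity of $L\in\mathcal L$ is*
$$S(L)=\sup_x\frac{\operatorname{dist}(L,x)^z}{\operatorname{cost}(\mathcal L,x)},$$
*where $0/0=0$. The total sensitivity is $\sum_LS(L)$.*

Varadarajan and Xiao [23] bounded sensitivities by using coresets for the maximum, at the price of a factor $\log n$. We avoid that factor by rescaling the sets at random, in the spirit of precision sampling [1].

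**Lemma 3.2.** *Multiply each $N_L$ by $2^{g_L}$, where the $g_L$ are independent and $\Pr[g_L\ge g]=2^{-zg}$ for $g=0,1,\dots$. In the rescaled input, $L$ is $K$-isolated with probability at least $S(L)/(4(2K)^z)$. Consequently, if the class has a $(K,b)$-selector, then the total sensitivity is at most $4(2K)^zb$.*

### 3.1 Small rank

**Overview of Algorithm 1.** The algorithm tries one point for each labeling of the anchors. It keeps the anchors and every set that one of these points isolates.

> **Algorithm 1:** ENUMERATE$(\mathcal L,K_0)$
>
> 1. Compute anchors $\mathcal A$, and set $\mathcal S:=\mathcal A$.
> 2. For every labeling $\ell$: if $y_\ell$ $K_0$-isolates a set, add that set to $\mathcal S$.
> 3. Return $\mathcal S$.

**Lemma 3.3.** *Let $K_0\ge2$. Every $(60D^3K_0)$-isolated set outside $\mathcal A$ is $K_0$-isolated by some $y_\ell$. In particular, Algorithm 1 with $K_0=2$ is a $(120D^3,\,D+m^D)$-selector.*

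### 3.2 Few candidates

The bound $m^D$ is exponential in the dimension, even for phase retrieval. The next lemma is the main step of the paper.

**Lemma 3.4.** *Let*
$$s=\lceil4Dm\log_2(2Dm)\rceil,\qquad K_1=4\kappa m\,s^{m+1}.$$
*At most $s+s^m$ sets outside $\mathcal A$ are $K_1$-isolated. Hence Algorithm 1 with $K_0=K_1$ is a $(60D^3K_1,\,D+s+s^m)$-selector.*

Combining Lemma 3.2 with these two selectors gives the following bound.

**Theorem 3.5.** *Every input of $m$-sets of rank $D$ has total sensitivity at most*
$$\min\Big\{O\big(D^{3z}(D+m^D)\big),\ (2Dm)^{O(m)}\Big\}\le(m+D)^{O(\min\{m,D\})}.$$

### 3.3 Avoiding enumeration

To obtain polynomial time for fixed $m$, we use explicit polynomials of higher degree. Put $E=2+4+\dots+2^m$. For a set $L$, a permutation $\pi$ of $[m]$, and $r>0$, define
$$Q_{L,\pi}(y)=\prod_{a=1}^mN_L(y-w_{L,\pi(a)})^{2^a},$$
$$\nu_{L,\pi,r}=\max_{c\in[m]}\prod_{a=1}^m\Big(2N_L(w_{L,\pi(a)}-w_{L,\pi(c)})^2+2r^2\Big)^{2^{a-1}} .$$

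**Lemma 3.6.** *If $\operatorname{dist}(L,y)\le r$, then $Q_{L,\pi}(y)\le\nu_{L,\pi,r}$ for every $\pi$. If $\operatorname{dist}(L,y)\ge Jr$ with $J\ge1$, then $Q_{L,\pi}(y)\ge J^24^{-E}\nu_{L,\pi,r}$ for some $\pi$.*

For Euclidean inputs, $Q_{L,\pi}(Yu)$ is a polynomial in $u$ of degree at most $E$. Let $H=(Dm+1)^E$. Let $\mu(u)\in\{0,1\}^H$ list the monomials in $u$ of degree at most $E$, padded with zeros. For rational input and rational $r$, there is a rational vector $q_{L,\pi,r}$ with
$$Q_{L,\pi}(Yu)/\nu_{L,\pi,r}=\langle q_{L,\pi,r},\mu(u)\rangle .$$

Let $\Lambda=c_0H^4$ for a sufficiently large absolute integer $c_0$, and let $K_2=2^{E+1}\Lambda$. All nonzero values of $\operatorname{dist}(L,y_\ell)$ lie in $[2^{-\beta},2^{\beta}]$, where $\beta$ is polynomial in the input length. Indeed, their squares are rationals of polynomial length.

**Overview of Algorithm 2.** The algorithm scans the scales from large to small. It keeps a set when one of its polynomials is not controlled by those kept earlier. This test is taken from online row sampling [6, 24]. Before the test, the coefficients are shortened by the method of Frank and Tardos [11], which makes the output size independent of the precision.

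> **Algorithm 2:** POLYNOMIAL-SELECT$(\mathcal L)$
>
> 1. Compute $\mathcal A$ and $Y$. Set $\mathcal S:=\mathcal A$ and $G:=I_H/H$.
> 2. For every power of two $r\in[2^{-\beta}/K_2,\,2^\beta]$ in decreasing order, and for every $L$ and $\pi$:
>    - Replace $q_{L,\pi,r}$ by the shortened vector $q'$ of Appendix B.4.
>    - If $q'^{\top}G^{-1}q'>1$, add $L$ to $\mathcal S$ and set $G:=G+q'q'^{\top}$.
> 3. Return $\mathcal S$.

**Lemma 3.7.** *On rational inputs of classes 2–4, Algorithm 2 is a $(60D^3K_2,\,D+\Lambda)$-selector. Both parameters are $(Dm+1)^{O(2^m)}$. The running time is polynomial in $H$ and the input length.*

## 4 From Sensitivity to Coreset

**Theorem 4.1** (Existence). *Let $\mathcal L$ be a real input of $n$ $m$-sets of rank $D$.*

*(i) If $\mathcal L$ is Euclidean or consists of flat-sets, it has an $\varepsilon$-coreset of size*
$$(m+D)^{O(\min\{m,D\})}\,d/\varepsilon^2 .$$
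*For sets of parallel lines, the size is $O(dm^2\log^2(2m)/\varepsilon^2)$.*

*(ii) For $k$ centers matched to $m$ parallel $j$-flats in each set, there is an $\varepsilon$-coreset of size $(2m)^{O(k(j+1))}d/\varepsilon^2$.*

*(iii) For arbitrary seminorms, there is an $\varepsilon$-coreset of size $(m+d)^{O(\min\{m,d\})}\log(2/\varepsilon)/\varepsilon^2$.*

*(iv) Let $\psi:[0,\infty)\to[0,\infty)$ be non-decreasing, with $\psi(0)=0$ and $\psi(\lambda t)\le\lambda^z\psi(t)$ for $\lambda\ge1$. For the inputs of (i) and the loss $\psi(\operatorname{dist}(L,x))$, there is an $\varepsilon$-coreset of size $(m+D)^{O(\min\{m,D\})}d\log^3(2n)/\varepsilon^2$.*

**Overview of Algorithm 3.** The algorithm estimates the sensitivity of a set by how often it is selected after random rescaling. It then performs importance sampling.

> **Algorithm 3:** CORESET$(\mathcal L,\varepsilon,\delta)$, given a $(K,b)$-selector
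>
> 1. Repeat $R=\lceil32n(2K)^z\ln(2n/\delta)\rceil$ times: rescale $\mathcal L$ afresh as in Lemma 3.2, and run the selector.
> 2. Let $\phi(L)$ be the fraction of rounds in which $L$ was selected. Set $\sigma(L):=8(2K)^z\phi(L)+1/n$.
> 3. Return the sample of Fact A.1 for the bounds $\sigma$ and failure probability $\delta/2$.

**Theorem 4.2** (Construction). *Let $\mathcal L$ be a rational input of one of the classes 2–4, and let $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 3 returns an $\varepsilon$-coreset, with the following bounds.*

*(i) With Algorithm 1, the size is $(m+D)^{O(\min\{m,D\})}(d+\log\frac1\delta)/\varepsilon^2$. The expected time is polynomial in the input length, $(m+1)^D$, $1/\varepsilon$ and $\log\frac1\delta$.*

*(ii) With Algorithm 2, the size is $(Dm+1)^{O(2^m)}(d+\log\frac1\delta)/\varepsilon^2$. For fixed $m$, the expected time is polynomial in the input length, $1/\varepsilon$ and $\log\frac1\delta$.*

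Thus any rational instance of real phase retrieval can be reduced to $d^{O(1)}/\varepsilon^2$ weighted measurements in randomized polynomial time. No assumption on the measurement vectors or the noise is needed.

## 5 Lower Bounds

**Theorem 5.1.** *Let $d\ge D=j+1$, and suppose that $\max\{m,D\}\ge4\min\{m,D\}^2$. There is an input of $(m+D)^{\Omega(\min\{m,D\})}$ sets, each of at most $m$ parallel $j$-flats, that has no proper $\varepsilon$-coreset for any $\varepsilon<1$. Real phase retrieval in $\mathbb R^d$, $d\ge2$, has such an input with $\binom d2$ measurements.*

The next constructions use exponentially separated scales, in the spirit of Har-Peled's lower bound for slabs [13].

**Theorem 5.2.** *For every $n$ and every $\varepsilon\in(0,1)$, each of the following problems has an input of size $n$ with no proper $\varepsilon$-coreset.*

*(a) Pairs of lines in the plane, not necessarily parallel, with one center.*

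*(b) Pairs of parallel lines in the plane, each pair served by the nearer of two centers.*

*(c) Phase retrieval over $\mathbb C^2$, with the loss $\big||\langle a,x\rangle|-b\big|^z$.*

Parts (a) and (b) contradict Theorem 4.1 of [19]. That theorem rests on Lemma 3.3 of [19], which concerns weighted colored centers and also fails. To see this, take the colored pairs $(M^p,M^{-p})$, $p\in[n]$, on the real line. Place one center of each color at $0$, with weights $M^{-i}$ and $M^i$. Pair $p$ has weighted distance $M^{-|p-i|}$, so for large $M$ every pair has sensitivity close to $1$.

## 6 Conclusion and Future Work

Finite ambiguity in the target of a linear model makes optimization hard, but it preserves the existence of coresets whose size is independent of the data. Ambiguity in the direction does not.

Two gaps remain. The constant in the exponent of Theorem 4.1 is not determined, even for $m=2$. Also, for fixed $m$ our polynomial-time construction has exponent $O(2^m)$, whereas the optimal exponent is $\Theta(m)$.

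# Appendix

## A Sensitivity Coresets

We use two known results.

**Fact A.1** ([9]; [10, Theorem 31]). *Let $f(L,x)\ge0$ be a loss, and let $\sigma(L)>0$ bound the sensitivity of $L$ from above. Put $t=\sum_L\sigma(L)$. Let $\Delta$ be the VC-dimension of the ranges $\{L:f(L,x)/\sigma(L)\ge\tau\}$, over all $x$ and $\tau\ge0$. Draw*
$$\eta=O\big(t\,\varepsilon^{-2}(\Delta\log(t+1)+\log(1/\delta))\big)$$
*independent samples with probabilities $\sigma(L)/t$, and give each the weight $t/(\eta\sigma(L))$. With probability at least $1-\delta$, the result is an $\varepsilon$-coreset.*

**Fact A.2** ([12]). *Suppose that ranges are described by $v$ real parameters, and that the membership of each item is determined by the signs of at most $t$ polynomials of degree at most two in these parameters. Then the VC-dimension is $O(v\log(2t))$.*

*Proof of Lemma 3.2.* Put $X_L=2^{zg_L}$. Then $\Pr[X_L>t]\le1/t$ for $t>0$, and $\Pr[X_L\ge t]\ge2^{-z}/t$ for $t\ge1$.

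Fix $x$ with $\operatorname{dist}(L,x)>0$. Write $F=\operatorname{cost}(\mathcal L,x)$ and $\alpha=\operatorname{dist}(L,x)^z/F$. The event
$$X_L\operatorname{dist}(L,x)^z\ge2K^zF$$
has probability at least $\alpha/(2(2K)^z)$. By the union bound, the independent event
$$X_{L'}\operatorname{dist}(L',x)^z\le2F\quad\text{for all }L'\ne L$$
has probability at least $1/2$. When both occur, $x$ $K$-isolates $L$ in the rescaled input. Taking the supremum over $x$ proves the first claim.

At most $b$ sets are $K$-isolated in any rescaled input. Summing the probabilities over $L$ proves the second claim. $\square$

*Proof of Theorem 4.1.* Adding $1/n$ to each sensitivity makes all the bounds positive, and increases their sum by one.

**(i), (ii).** Membership of $L$ in a range is determined by the signs of the $m$ polynomials
$$\|M_L(x-w_{L,a})\|_2^2-\sigma(L)^{2/z}\tau'$$
in the parameters $x$ and $\tau'=\tau^{2/z}$. By Fact A.2, $\Delta=O(d\log(2m))$. Now apply Fact A.1 and Theorem 3.5. For lines we have $D=2$, so the total sensitivity is $O(m^2)$. For (ii), use the first bound of Theorem 3.5 with $m^k$ candidates, dimension $kd$ and rank $j+1$.

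**(iii).** The dual ball of a seminorm has an $\varepsilon$-net, in its own norm, of size at most $(3/\varepsilon)^d$. The maximum absolute value of the functionals in this net is a seminorm between $(1-\varepsilon)N_L$ and $N_L$. Replace each $N_L$ by this seminorm. Fact A.2 then gives $\Delta=O(d^2\log(3m/\varepsilon))$. Apply Theorem 3.5 and Fact A.1 to the modified input, and decrease $\varepsilon$ by a constant factor.

**(iv).** Take a $(K,b)$-selector with $K,b\le(m+D)^{O(\min\{m,D\})}$. Suppose that $L$ contributes a fraction $\alpha>0$ of the $\psi$-cost of $x$. Every set at distance greater than $\operatorname{dist}(L,x)/K$ from $x$ contributes a fraction at least $\alpha/K^z$. So there are at most $K^z/\alpha$ such sets, including $L$.

Order the input at random. With probability at least $\alpha/K^z$, the set $L$ is the first of these sets. In that case it is $K$-isolated in the prefix that ends with it. On the other hand, the last set of a random prefix of length $i$ is $K$-isolated in that prefix with probability at most $b/i$. Hence the total sensitivity is at most $K^zb(1+\ln n)$.

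Round the positive bounds up to powers of two. They then take $O(\log(2n))$ values. Since $\psi$ is monotone, each range is described by $x$ and one distance threshold for each value. Fact A.2 gives $\Delta=O((d+\log(2n))\log(2m))$, and Fact A.1 finishes the proof. $\square$

*Proof of Theorem 4.2.* If $S(L)\le1/n$, then $\sigma(L)\ge S(L)$ always. Otherwise, by Lemma 3.2, each round selects $L$ with probability
$$p\ge\frac{S(L)}{4(2K)^z}\ge\frac1{4n(2K)^z}.$$
By the Chernoff bound, $\phi(L)\ge p/2$ except with probability $e^{-Rp/8}\le\delta/(2n)$. So all the $\sigma(L)$ are valid upper bounds with probability at least $1-\delta/2$. Their sum is always at most $8(2K)^zb+1$. Apply Fact A.1 with $\Delta=O(d\log(2m))$.

For (i), use Lemma 3.3 if $D\le m$, and Lemma 3.4 otherwise. In both cases
$$K,b\le(m+D)^{O(\min\{m,D\})}\le(m+1)^{O(D)},$$
and each call examines at most $m^D$ labelings. For (ii), use Lemma 3.7. The variables $g_L$ have exponential tails, so the expected time of a call on a rescaled input obeys the same polynomial bounds. $\square$

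## B Algorithms Correctness

### B.1 Anchors

We use barycentric spanners [2]. Every compact set of vectors contains a basis of its span in which all its members have coefficients in $[-1,1]$; a basis of maximum volume has this property. For a finite set of rational vectors, a basis with coefficients in $[-2,2]$ can be found in polynomial time.

*Proof of Lemma 2.4.* We first show that for every subspace $U$ of dimension $e$, there are at most $e$ sets $A$ such that
$$N_L(y)\le4e^{3/2}\max_AN_A(y)\qquad(L\in\mathcal L,\ y\in U). \tag{3}$$

Consider all linear functionals on $U$ that are bounded in absolute value by some $N_L$. They form a compact set. Take a barycentric spanner, and for each of its members take a set $A$ whose seminorm bounds it. Each $N_L$ is the maximum of the functionals that it bounds. This proves (3), even with the factor $e$.

For the algorithmic version, diagonalize the rational quadratic form $N_L^2$ on $U$. Round the square roots of its nonzero diagonal coefficients down to powers of two. This gives at most $e$ rational functionals $t_l$ with
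$$\max_l|t_l|\le N_L\le2\sqrt e\max_l|t_l|\quad\text{on }U .$$
A spanner of all these functionals, with coefficients in $[-2,2]$, gives (3).

For classes 1 and 2, take $U=\mathbb R^d$.

For class 3, choose $L_0$ with the largest weight $\omega_L$. Apply (3) to $U=U_{L_0}$, and add $L_0$ to the anchors. Write $y=y'+y''$ with $y'\in U$ and $y''\perp U$. For every $L$,
$$N_L(y'')\le\omega_{L_0}\|y''\|_2=N_{L_0}(y).$$
Therefore
$$N_L(y)\le4j^{3/2}\max_A\big(N_A(y)+N_A(y'')\big)+N_{L_0}(y)\le9D^{3/2}\max_AN_A(y).$$

For class 4, use the anchors of the underlying flat-sets. Then
$$\sum_lN_L(y_l)^2\le81D^3\sum_A\sum_lN_A(y_l)^2\le81D^4\max_A\sum_lN_A(y_l)^2,$$
which gives (2). $\square$

### B.2 Correctness of Algorithm 1

*Proof of Lemma 3.3.* Put $K=60D^3K_0$. Suppose that $x$ $K$-isolates $L\notin\mathcal A$, and let $r=\operatorname{dist}(L,x)/K$. Let $\ell$ assign to each anchor its candidate nearest to $x$.

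Every anchor $A$ satisfies $N_A(x-w_{A,\ell(A)})\le r$. By the minimality of $y_\ell$, it also satisfies $N_A(y_\ell-w_{A,\ell(A)})\le\sqrt D\,r$. Hence $N_A(x-y_\ell)\le2Dr$.

By (2), moving from $x$ to $y_\ell$ changes the distance to any set by at most $20D^3r$. Thus
$$\operatorname{dist}(L,y_\ell)\ge(K-20D^3)r\ge40D^3K_0r,$$
while every other set is at distance at most $(1+20D^3)r$ from $y_\ell$. So $y_\ell$ $K_0$-isolates $L$.

There are at most $m^D$ labelings, and each point isolates at most one set. This gives the size bound. $\square$

### B.3 Counting isolated sets

*Proof of Lemma 3.4.* Let $L_1,\dots,L_t$ be the $K_1$-isolated sets outside $\mathcal A$, and let $x_i$ isolate $L_i$. Put $r_i=\operatorname{dist}(L_i,x_i)/K_1$, and order the sets so that $r_1\le\dots\le r_t$. Every set other than $L_i$, including every anchor, is at distance at most $r_i$ from $x_i$.

Let $h=Dm$. Let $u_i\in\{0,1\}^h$ encode the candidates of the anchors that are nearest to $x_i$, padded with zeros if necessary.

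**Step 1: a small base.** We construct a dissociated set; compare [18]. Scan $i=1,\dots,t$. Add $i$ to an initially empty set $B$ if all the subset sums of the vectors indexed by $B\cup\{i\}$ are distinct.

The subset sums of $s$ Boolean vectors take at most $(s+1)^h$ values. Since $s+1\le6h^2<(2h)^4$, we have $(s+1)^h<2^s$. Hence $|B|\le s-1$.

If $i\notin B$, then two subset sums coincided when $i$ was scanned, and exactly one of the two subsets contained $i$. Therefore
$$u_i=\sum_{l\in B,\ l<i}\lambda_{il}u_l,\qquad\lambda_{il}\in\{-1,0,1\}. \tag{4}$$
Extend these coefficients by zeros to a vector $\lambda_i\in\mathbb Z^B$.

**Step 2: the queries satisfy the same relations.** For an anchor $A$, the map $u\mapsto\sum_au_{A,a}w_{A,a}$ is linear. It sends $u_i$ to the candidate of $A$ nearest to $x_i$. So these nearest candidates satisfy (4) exactly.

At most $s$ queries occur in (4), and each is within $N_A$-distance $r_i$ of its candidate. Hence $N_A(x_i-\sum_l\lambda_{il}x_l)\le sr_i$. By (2),
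$$N_L\Big(x_i-\sum_l\lambda_{il}x_l\Big)\le\kappa sr_i\qquad(L\in\mathcal L,\ i\notin B). \tag{5}$$

**Step 3: integer combinations of candidates.** Fix $p\notin B$. Write $N$ and $w_1,\dots,w_m$ for the seminorm and the candidates of $L_p$. For $l<p$, let $w_{a(l)}$ be the candidate nearest to $x_l$, so that $N(x_l-w_{a(l)})\le r_p$.

Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. Define the linear maps
$$c_p(\lambda)=\sum_{l\in B,\ l<p}\lambda_le_{a(l)}\in\mathbb R^m,\qquad w(c)=\sum_{a=1}^mc_aw_a\in\mathbb R^d .$$
For $i\le p$ with $i\notin B$, the vector $\lambda_i$ is supported on indices smaller than $p$. So (5) gives
$$N\big(x_i-w(c_p(\lambda_i))\big)\le(\kappa+1)sr_p. \tag{6}$$

Put $\theta=(\kappa+2)sr_p$. Call $c\in\mathbb Z^m$ *short* if $\|c\|_1\le s$. Call it *negligible* if it is short and $N(w(c))\le\theta$. All the vectors $c_p(\lambda_i)-e_a$ are short. By (6):

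- If $i<p$ and $i\notin B$, then $c_p(\lambda_i)-e_{a(i)}$ is negligible.
- For every $a\in[m]$, we have $N\big(w(c_p(\lambda_p)-e_a)\big)\ge K_1r_p-\theta$.

**Step 4: making the relations exact.** Let $V\subseteq\mathbb R^m$ be the span of the negligible vectors. We claim that
$$N(w(c))\le ms^m\theta\qquad\text{for every short }c\in V. \tag{7}$$

This is clear if $V=\{0\}$. Otherwise, choose a basis $v_1,\dots,v_\rho$ of $V$ that consists of negligible vectors. Choose $\rho\le m$ coordinates on which these vectors form a nonsingular matrix. Its determinant is a nonzero integer.

Write $c=\sum_l\gamma_lv_l$. By Cramer's rule, $|\gamma_l|$ is at most the absolute value of a $\rho\times\rho$ determinant whose columns have Euclidean length at most $s$. Hadamard's inequality gives $|\gamma_l|\le s^m$. The triangle inequality now proves (7).

Since $\kappa\ge10$, we have $K_1r_p>(ms^m+1)\theta$. Together with Step 3 and (7), this shows that
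$$c_p(\lambda_p)-e_a\notin V\qquad\text{for every }a\in[m].$$

**Step 5: the polynomial method.** For each $a$, choose a linear functional $\varphi_a$ that vanishes on $V$ and equals $1$ at $c_p(\lambda_p)-e_a$. Define
$$P_p(\lambda)=\prod_{a=1}^m\varphi_a\big(c_p(\lambda)-e_a\big).$$
This is a polynomial of degree at most $m$ in $|B|\le s-1$ variables. It satisfies $P_p(\lambda_p)=1$. For $i<p$ with $i\notin B$, the factor $a=a(i)$ vanishes at $\lambda_i$, so $P_p(\lambda_i)=0$.

Thus the matrix $(P_p(\lambda_i))_{i,p\notin B}$ is triangular with unit diagonal, and the polynomials $P_p$ are linearly independent. It follows that
$$t-|B|\le\binom{s-1+m}{m}\le s^m .$$
The statement about the selector follows from this bound and Lemma 3.3. $\square$

### B.4 Correctness of Algorithm 2

*Proof of Lemma 3.6.* We drop the subscript $L$. If $N(y-w_{\pi(c)})\le r$, then for every $a$,
$$N(y-w_{\pi(a)})^2\le2N(w_{\pi(a)}-w_{\pi(c)})^2+2r^2 .$$
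This proves the first claim.

For the second, choose $\pi$ so that the numbers $\rho_a=N(y-w_{\pi(a)})$ are non-decreasing. All of them are at least $Jr$. Fix $c\in[m]$. The expression $2N(w_{\pi(a)}-w_{\pi(c)})^2+2r^2$ is at most $16\max\{\rho_a,\rho_c\}^2$ for $a\ne c$, and at most $16r^2$ for $a=c$.

So the $c$th product in the definition of $\nu$, divided by $Q_\pi(y)$, is at most
$$4^E\Big(\frac r{\rho_c}\Big)^{2^c}\prod_{a<c}\Big(\frac{\rho_c}{\rho_a}\Big)^{2^a}\le4^E\Big(\frac r{\rho_c}\Big)^{2^c}\Big(\frac{\rho_c}{Jr}\Big)^{2^c}\le4^EJ^{-2}.$$
Here we used $\sum_{a<c}2^a\le2^c$ and $\rho_c\ge Jr$. $\square$

**Fact B.1** (Frank and Tardos [11]). *Given $v\in\mathbb Q^h$ and a positive integer $T$, one can compute in polynomial time a vector $\bar v\in\mathbb Z^h$ such that $\|\bar v\|_\infty\le2^{4h^3}T^{h(h+2)}$, and $\operatorname{sign}\langle\bar v,c\rangle=\operatorname{sign}\langle v,c\rangle$ for every $c\in\mathbb Z^h$ with $\|c\|_1\le T-1$.*

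To *shorten* $q\in\mathbb Q^H$, apply Fact B.1 to $(q,1)$ with $T=H+\Lambda+1$. The result $(\bar q,\bar q_0)$ has $\bar q_0\ge1$. Put $q'=\bar q/\bar q_0$.

For every $\mu\in\{0,1\}^H$, the number $\langle q',\mu\rangle$ compares with each of $0$, $1$ and $\Lambda$ exactly as $\langle q,\mu\rangle$ does. Moreover, $\|q'\|_2\le\Gamma$, where $\log\Gamma=O(H^3+H^2\log\Lambda)$.

*Proof of Lemma 3.7.* Suppose that $G$ is updated $t$ times. By the matrix determinant lemma, each update at least doubles $\det G$. Hence
$$2^tH^{-H}\le\det G\le(1+t\Gamma^2)^H .$$
This gives $t=O(H^4+H^3\log\Lambda)$. So $t+1<\Lambda$ when $c_0$ is large enough, which proves the size bound.

Let $L\notin\mathcal A$ be $(60D^3K_2)$-isolated, and suppose that it is not selected. By Lemma 3.3, some point $y_\ell=Yu$ $K_2$-isolates $L$. Let $r$ be the power of two with
$$\operatorname{dist}(L,y_\ell)/K_2\le r<2\operatorname{dist}(L,y_\ell)/K_2 .$$
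The algorithm scans this value of $r$. Apply Lemma 3.6 with $J=K_2/2=2^E\Lambda$. For some $\pi$, the shortened vector $q'$ of $q_{L,\pi,r}$ satisfies $\langle q',\mu\rangle\ge\Lambda$, where $\mu=\mu(u)$.

Consider the moment at which $q'$ is tested. Every vector already added to $G$ comes from a set $L'\ne L$ and a scale $r'\ge r$. Since $\operatorname{dist}(L',y_\ell)\le r'$, Lemma 3.6 shows that its inner product with $\mu$ lies in $[0,1]$. Hence $\mu^\top G\mu\le1+t$.

The vector $q'$ was rejected, so the Cauchy–Schwarz inequality gives
$$\Lambda^2\le\langle q',\mu\rangle^2\le(q'^\top G^{-1}q')(\mu^\top G\mu)\le1+t<\Lambda,$$
a contradiction.

Finally, there are polynomially many scales and $m!\le H$ permutations. All the numbers involved have length polynomial in $H$ and the input length. This proves the time bound. $\square$

## C Proofs of the Lower Bounds

*Proof of Theorem 5.1.* We construct sets of parallel hyperplanes in $\mathbb R^D\subseteq\mathbb R^d$. For each set we give a query at positive distance from that set and at distance zero from all the others. No set can then be omitted from a coreset.

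**Case $D\ge4m^2$.** For each $m$-element subset $I\subseteq[D]$, take the hyperplanes $\langle\mathbf 1_I,x\rangle\in\{0,\dots,m-1\}$. Its query is $\mathbf 1_I$. This gives $\binom Dm\ge(D/m)^m\ge D^{m/2}$ sets.

**Case $m\ge4D^2$.** Suppose first that $D\le8$. For $i=0,\dots,m$, take the hyperplanes $x_1\in\{0,\dots,m\}\setminus\{i\}$, with query $(i,0,\dots,0)$. This gives $m+1\ge m^{D/8}$ sets.

If $D>8$, put $R=\lfloor\sqrt{m/D}\rfloor\ge m^{1/4}$. The squared norms of the points of $\{0,\dots,R-1\}^D$ are integers smaller than $m$. So at least $R^D/m\ge m^{D/8}$ of these points have a common squared norm $\rho$. For each such point $\alpha$, take the hyperplanes $\langle\alpha,x\rangle\in\{0,\dots,\rho-1\}$, with query $\alpha$. Distinct points of equal norm have inner product smaller than $\rho$, as required.

**Phase retrieval.** For each pair $I\subseteq[d]$, take $a_I=\mathbf 1_I-\frac14\mathbf 1$ and $b_I=\frac12$. For a pair $I'$, we have $\langle a_I,\mathbf 1_{I'}\rangle=|I\cap I'|-\frac12$. This equals $\pm\frac12$ exactly when $I\ne I'$. $\square$

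*Proof of Theorem 5.2.* Let $M>12n/(1-\varepsilon)$. In each part we define items $p\in[n]$ and queries $i\in[n]$ such that the distance of item $p$ at query $i$ lies in
$$\big[\tfrac13\,\xi_iM^{-|i-p|},\ \xi_iM^{-|i-p|}\big] \tag{8}$$
for some $\xi_i>0$.

**(a)** Item $p$ consists of the lines $y=M^{-p}x$ and $y=M^p$. Query $i$ is the point $(M^{2i},0)$. The distance is
$$\min\Big\{M^{2i-p}/\sqrt{1+M^{-2p}},\ M^p\Big\},$$
so (8) holds with $\xi_i=M^i$.

**(b)** Put $Z=M^{3n}$. Item $p$ consists of the lines $y=M^{-p}x$ and $y=M^{-p}x+Z+M^p$. Query $i$ consists of the centers $(M^{2i},0)$ and $(0,Z)$. The distance is
$$\min\{M^{2i-p},M^p\}/\sqrt{1+M^{-2p}},$$
so again (8) holds with $\xi_i=M^i$.

**(c)** Take $a_p=(M^{3p},M^p)$ and $b_p=M^{3p}$. Query $i$ is $(1,\sqrt{-1}\,M^{2i})$. With $t=M^{2(i-p)}$, the residual is $M^{3p}(\sqrt{1+t^2}-1)$. The factor in parentheses lies between $\frac13\min\{t,t^2\}$ and $\min\{t,t^2\}$. So (8) holds with $\xi_i=M^{3i}$.

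Let $f_i$ be the loss of item $i$ at query $i$. By (8), all the other items together have loss at most $\gamma f_i$ at this query, where $\gamma=3n/M<(1-\varepsilon)/4$. Applying the coreset guarantee at query $p$ shows that the weight of item $p$ is at most $(1+\varepsilon)(1+\gamma)\le4$.

If item $i$ were omitted, the coreset would have cost at most $4\gamma f_i<(1-\varepsilon)f_i$ at query $i$. The true cost at this query is at least $f_i$, a contradiction. $\square$
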